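# Clauses for Which Implication Cannot Be Inverted

Claude

*Autonomous unpublished manuscript*

**Abstract**

To invert implication for a clause $D$ is to determine the clauses which imply it. Implication between clauses is undecidable, but the known proofs let the implied clause vary, and so leave room for a separate inversion procedure for each $D$. It is shown here that very simple clauses have no such procedure. Suppose that $D$ is not a tautology, and that each predicate occurring in $D$ with both signs carries nine distinct variables or constants as unchanged arguments. Then the set of all clauses implying $D$ is decidable if and only if none of these predicates is applied to a compound term in $D$. In the decidable case implication reduces to one subsumption test. Otherwise it is as hard as first-order validity. A second construction gives undecidability for definite hypotheses and a family of two-literal examples. In particular, let $L$ be any non-empty list of bits and $W$ any list of at least nine bits, not all equal. Then it is undecidable which definite clauses derive $append(L,W,LW)$ from $append([\,],W,W)$.

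## 1 Introduction

An inductive learner is given an example $D$ and looks for clauses $C$ with $C \models D$. If $\theta$-subsumption is used in place of implication, these clauses are easily recognised and can be listed in order of size. Some are then lost, as Plotkin [15] observed. His clause

$$p(f(f(X))) \leftarrow p(X)$$

is implied, but not subsumed, by $p(f(X)) \leftarrow p(X)$. (Standard terminology is collected in Appendix A.)

Muggleton [12] set out to recover the missing clauses. He proposed to choose a clause $E$ which subsumes $D$ and to extract an $n$th root of $E$ with respect to self-resolution. He left open how $E$ and $n$ should be chosen. The underlying question is this: for which clauses $D$ is there a terminating method which determines exactly the clauses implying $D$?

In this paper the question is answered for all clauses with nine *parameters*, meaning arguments which are passed through the recursion unchanged. Two methods of inversion were already known. One applies when no predicate occurs with both signs, and the other when there are no function symbols. Theorem 13 shows that, for non-tautological clauses with nine parameters, the combination of these two methods covers every case which can be covered. For instance, it is undecidable whether a given clause implies

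$$p(f(f(X)),Y_1,\dots,Y_9) \leftarrow p(X,Y_1,\dots,Y_9). \tag{1}$$

The hypotheses in that theorem are arbitrary clauses, as in [12]. Section 7 treats definite hypotheses, for a narrower family of examples of the kind used by Lapointe and Matwin [8]. One consequence is that it is undecidable whether a given definite clause implies

$$append([0],W,[0|W]) \leftarrow append([\,],W,W), \qquad \text{where } W=[0,0,1,0,0,0]. \tag{2}$$

## 2 Earlier results

Gottlob [4] showed that implication and subsumption agree when no predicate occurs in $D$ with both signs. Muggleton and Page [13] studied *self-saturations* of $D$. These are clauses equivalent to $D$ which are subsumed by everything that implies $D$. They showed that some clauses have none, but this does not exclude other decision procedures. Idestam-Almquist [7] inverted a decidable approximation to implication. Nienhuys-Cheng and de Wolf [14] dealt with the function-free case.

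Schmidt-Schauß [16] proved that $C\models D$ is undecidable, although it is decidable when $C$ has two literals. Marcinkowski and Pacholski [10] proved undecidability for Horn clauses. The closest result is that of Marcinkowski [9], who found a fixed Horn clause $C$ which implies an undecidable set of Horn clauses. In all these reductions $D$ varies. For induction it is $D$ that is given. To the author's knowledge no fixed $D$ implied by an undecidable set of clauses has been published. The undecidability results of Devienne et al. [3] for one two-literal rule allow a non-ground fact and goal, and so concern a different problem.

The simulation of several rules by one rule containing selector variables is an established device in the theory of Datalog [1, 6]. Gottlob and Papadimitriou [5] carried out such a simulation starting from a single ground fact. These ideas are used in Sections 5 and 7. The new difficulty is that $D$ cannot be designed to suit the reduction. Clause (1) supplies one true atom and one false atom, and contains no table from which selectors could be read.

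## 3 Implicants and parameters

**Definition 1 (Implicants)** *$Imp(D)$ is the set of clauses $C$ such that $C\models D$. Implication can be inverted for $D$ if $Imp(D)$ is decidable.*

**Lemma 2 (Gottlob [4])** *Let $C\models D$, where $D$ is not a tautology. Then the positive literals of $C$ subsume those of $D$, and the negative literals of $C$ subsume those of $D$.*

Thus the implicants of a non-tautological $D$ use only symbols of $D$. They can always be enumerated in some order. Definition 1 amounts to asking that they can be enumerated, up to renaming, in order of size.

**Definition 3 (Ambivalent predicates and shallow clauses)** *A predicate is ambivalent in $D$ if it occurs in both a positive and a negative literal of $D$. The clause $D$ is shallow if none of its literals with an ambivalent predicate has a compound term as an argument.*

**Definition 4 (Parameters)** *$D$ has $k$ parameters if, for each ambivalent predicate $p$, there are $k$ argument positions and $k$ distinct variables or constants $b_1,\dots,b_k$ such that every $p$-literal of $D$ has $b_i$ in the $i$th of these positions.*

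Any clause can be given $k$ parameters by appending the same $k$ new variables to all its atoms.

In the proofs $D$ is made ground by replacing its variables with new constants, which are never used in a candidate implicant. The resulting Herbrand universe is denoted by $H$, one new constant being added if there is none. For a clause $C$ in the symbols of $D$, $C\models D$ holds exactly when every interpretation over $H$ which falsifies $D$ also falsifies a ground instance of $C$.

## 4 Inverting implication for shallow clauses

The positive half of the classification combines the ideas of [4, 7, 14].

**Theorem 5 (Shallow clauses)** *Let $D$ be shallow and not a tautology. A clause $D^*$ can be computed such that $C\models D$ if and only if $C$ subsumes $D^*$.*

**Proof.** Let $T$ be the set of subterms of the ground clause $D$, or the added constant if there are none. Consider the atoms which have an ambivalent predicate and arguments in $T$, and do not occur in $D$. A *completion* of $D$ is obtained by adding each of these to $D$ with one of the two signs. There are finitely many completions. It is claimed that $C\models D$ if and only if $C$ subsumes them all.

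Every interpretation which falsifies $D$ falsifies some completion. This gives one direction.

For the other, let $C\models D$ and let $E$ be a completion. Choose a map $\rho:H\to T$ which is the identity on $T$. Define an interpretation as follows.

- A literal with an ambivalent predicate is false if and only if applying $\rho$ to its arguments gives a member of $E$.
- Any other predicate of $D$ occurs there with just one sign. A literal with this predicate and sign is false if and only if it belongs to $D$.

This interpretation falsifies $D$, and hence some ground instance $C\theta$. By Lemma 2 each literal of $C$ generalises a literal of $D$. So the non-ambivalent literals of $C\theta$ belong to $D$, and $\theta$ maps their variables into $T$. Also, the ambivalent literals of $C$ have only variables and constants of $D$ as arguments. The substitution $X\mapsto\rho(X\theta)$ therefore maps $C$ into $E$. This proves the claim.

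Take $D^*$ to be the least general generalisation [15] of the completions, with the new constants replaced by new variables. $\Box$

## 5 Merging a theory into one clause

### 5.1 Framed clauses

The negative half is proved in a form which allows the parameters to lie inside terms.

**Definition 6 (Frames)** *A frame is an atom in which no variable occurs twice. It is written $A(U_1,\dots,U_n)$ with all its variables displayed. A non-tautological clause $D$ is framed if there are a frame $A(U_1,\dots,U_m,Y_1,\dots,Y_9)$ with predicate $p$, and distinct terms $b_1,\dots,b_9$, such that*

1. *$p$ is ambivalent in $D$;*
2. *every $p$-atom of $D$ has the form $A(v_1,\dots,v_m,b_1,\dots,b_9)$;*
3. *in at least one of these atoms some $v_i$ is compound.*

**Example 7 (Framed clauses)** Clause (1) is framed. So is the following instance of the usual clause for list membership, with frame $member([Y_1,\dots,Y_9],U_1)$:

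$$member([1,2,\dots,9],[X|Z]) \leftarrow member([1,2,\dots,9],Z).$$

Fix a framed clause $D$. Reversing the sign of every $p$-literal in both $C$ and $D$ preserves implication. So it may be assumed that the compound term occurs in a positive literal and, after renumbering, that it is $v_1$. Thus $D$ contains the two literals of

$$A(\bar t,b_1,\dots,b_9)\leftarrow A(\bar s,b_1,\dots,b_9), \qquad t_1=f(\dots).$$

### 5.2 Admissible clauses

Introduce an auxiliary predicate $r$ and at most eight others, all of arity $m+3$. Their atoms are written $g(\bar v;y_1,y_2,y_3)$. Auxiliary clauses are built from these predicates and the function symbols of $D$, without the new constants. Let $D^0$ be the clause

$$r(\bar t;b_7,b_8,b_9)\leftarrow r(\bar s;b_7,b_8,b_9).$$

**Definition 8 (Admissible clauses and tame interpretations)** *The erasure $K^0$ of an auxiliary clause $K$ is obtained by replacing every predicate by $r$. The clause $K$ is admissible if $K^0\models D^0$. An interpretation of the auxiliary predicates over $H$ is tame if*

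1. *no predicate other than $r$ depends on its first $m$ arguments;*
2. *for each literal $\pm A(\bar v,b_1,\dots,b_9)$ of $D$, the literal $\pm r(\bar v;b_7,b_8,b_9)$ is false.*

The aim is to make one clause behave like a conjunction of admissible clauses.

### 5.3 Digits

The first six parameter places are grouped into three pairs. At the $j$th pair, with $(b,b')=(b_{2j-1},b_{2j})$, four distinct *digits* are defined:

$$0=(b,b'),\qquad 1=(b',b),\qquad \lhd=(b,b),\qquad \rhd=(b',b').$$

Reversing a pair exchanges $0$ and $1$. A *row* is a triple of digits, one for each pair. Instances of the frame are now written $A(\bar v;\alpha,\beta,\gamma;y_1,y_2,y_3)$.

Each auxiliary predicate is given a row as its *code*. The code of $r$ is $000$, and the others receive distinct codes from $\{\lhd,\rhd\}^3$. The rows $000$, $101$ and $011$ will serve as the table of the relation $\alpha+\beta=\gamma$ on bits.

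### 5.4 A merging algorithm

The algorithm builds a conjunction $Q$ of literals and returns its negation. Each Greek letter in steps 1 to 4 stands for a pair of variables, and $\tilde\alpha$ is the pair $\alpha$ reversed. The expression $G(\alpha,\beta,\gamma)$ denotes $A(\bar V;\alpha,\beta,\gamma;\bar Z)$, with new variables $\bar V,\bar Z$ at each occurrence.

**Algorithm 1 (Merging)** *The input is a set of admissible clauses $K_1,\dots,K_N$. They share no variables with each other or with steps 1 to 4. Put the following literals into $Q$.*

1. *$A(\bar V;\omega_1,\omega_2,\omega_3;\bar Z)$ and $\neg A(\bar V';\omega_1,\omega_2,\omega_3;\bar Z)$, with the same $\bar Z$ in both.*
2. *$G(\alpha_0,\omega_2,\gamma_0)$, $\neg G(\tilde\alpha_0,\omega_2,\tilde\gamma_0)$, $G(\omega_1,\beta_0,\delta_0)$ and $\neg G(\omega_1,\tilde\beta_0,\tilde\delta_0)$.*
3. *$G(\alpha_{i-1},\omega_2,\gamma_i)$ and $G(\alpha_i,\beta_i,\gamma_i)$ for $1\le i\le N$, and also $G(\alpha_N,\beta_0,\gamma_{N+1})$.*
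4. *$G(\omega_1,\beta_i,\delta_i)$ and $G(\epsilon_i,\omega_2,\delta_i)$ for $1\le i\le N$. The triple $(\epsilon_i,\beta_i,\delta_i)$ is called switch $i$.*
5. *The complement of each literal of each $K_i$, with its atom $g(\bar v;\bar y)$ replaced by $A(\bar v;\kappa_1,\kappa_2,\kappa_3;\bar y)$. Here, if $\omega_j=(O,O')$ and the $j$th pair of switch $i$ is $(S,S')$, then $\kappa_j$ is $(O,O')$, $(O,S')$ or $(S,O')$ according as the $j$th digit of the code of $g$ is $0$, $\lhd$ or $\rhd$.*

*Return the clause $C$ consisting of the complements of the literals in $Q$.*

Suppose that each $\omega_j$ has the value $0$. If switch $i$ is set to $111$, then each atom from $K_i$ carries the code of its own predicate. If it is set to $000$, then each carries the code of $r$, so that $K_i$ is replaced by its erasure.

Nothing in $D$ guarantees that the rows $101$ and $011$ occur in true atoms. Step 2 deals with this. Each of the two rows which does occur contributes one unit. The last atom of step 3 can absorb only one unit. A switch therefore has to be turned on only when both rows occur, and then the whole addition table is there to operate it.

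**Lemma 9 (Correctness of Algorithm 1)** *Let $\Theta=\{K_1,\dots,K_N\}$ be a set of admissible clauses and let $C$ be the clause returned.*

*(a) If $\Theta$ is unsatisfiable then $C\models D$.*

*(b) If $\Theta$ has a tame model then $C\not\models D$.*

**Proof.** (a) Let $I$ be an interpretation over $H$ which falsifies $D$. An assignment satisfying $Q$ in $I$ must be found.

Define an auxiliary interpretation $J$ by giving $g(\bar v;\bar y)$ the value in $I$ of $A(\bar v;code(g);\bar y)$. Then $J$ falsifies $D^0$. By admissibility every $K_i^0$ has a false ground instance in $J$. Since $\Theta$ is unsatisfiable, some $K_k$ also has a false ground instance in $J$.

Set each $\omega_j=0$. Step 1 is satisfied by $\bar V=\bar s$, $\bar V'=\bar t$ and $\bar Z=(b_7,b_8,b_9)$. The same atoms show that both $G(0,0,0)$ and $\neg G(0,0,0)$ can be satisfied.

Call a row *available* if it occurs in an instance of the frame which is true in $I$. Let $a=1$ if $101$ is available and $a=0$ otherwise. Define $c$ in the same way from $011$. Set

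$$\alpha_0=\gamma_0=a,\qquad \beta_0=\delta_0=c.$$

If $a=1$, the first two literals of step 2 become $G(1,0,1)$ and $\neg G(0,0,0)$. If $a=0$, they become $G(0,0,0)$ and $\neg G(1,0,1)$. In either case both can be satisfied. The other two literals are treated alike.

Suppose that $a+c\le1$. Set every switch to $000$, set $\alpha_i=\gamma_i=a$ for $1\le i\le N$, and set $\gamma_{N+1}=a+c$. Steps 3 and 4 then use only available rows. Step 5 is satisfied by the false instances of the erasures.

Suppose instead that $a=c=1$. Set switch $k$ to $111$ and the others to $000$. Set $\alpha_i=1$ for $i<k$ and $\alpha_i=0$ for $i\ge k$. Set $\gamma_i=\alpha_{i-1}$ for $1\le i\le N$ and $\gamma_{N+1}=1$. Steps 3 and 4 use only $000$, $101$ and $011$, which are all available. Step 5 is satisfied by the false instance of $K_k$ and the false instances of the other erasures.

(b) Let $J$ be a tame model of $\Theta$. Define $I$ as follows.

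- $A(\bar v;code(g);\bar y)$ has the value of $g(\bar v;\bar y)$ in $J$.
- All instances of the frame with row $101$ or $011$ are true.
- All other $p$-atoms are false.
- The remaining predicates are interpreted so as to falsify the remaining literals of $D$.

The last item is possible because $D$ is not a tautology. By tameness $I$ falsifies $D$. Suppose, for a contradiction, that some assignment satisfies $Q$ in $I$.

Only at row $000$ can the truth of $A(\bar v;\alpha,\beta,\gamma;\bar y)$ depend on $\bar v$. So step 1 forces each $\omega_j=0$.

The codes other than $000$ contain neither $0$ nor $1$. Hence, if $G(\alpha,\beta,\gamma)$ is true and one of its three pairs is a bit, then all three are bits and $\alpha+\beta=\gamma$.

In step 2 this makes $\alpha_0=\gamma_0$ a bit. It cannot be $0$, since every atom with row $101$ is true. So $\alpha_0=1$, and likewise $\beta_0=1$. Step 3 now gives bits satisfying

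$$\alpha_{i-1}=\alpha_i+\beta_i\quad(1\le i\le N),\qquad \alpha_N+\beta_0\le 1.$$

Thus $\alpha_N=0$, and $\beta_k=1$ for some $k\ge1$. By step 4, switch $k$ is $111$. Step 5 then exhibits a ground instance of $K_k$ which is false in $J$. This is a contradiction, so $I$ is a model of $C$. $\Box$

## 6 Encoding first-order sentences

It remains to show that admissible clauses are expressive enough. The following theorem of Denton is used; see [2, Chapter 3].

**Theorem 10 (Denton's reduction class)** *Unsatisfiability is $\Sigma_1$-complete for sentences $\forall x\exists y\forall z_1\dots\forall z_n\,\varphi$, where $\varphi$ is quantifier-free and contains a single binary predicate $q$, with no equality, constants or function symbols.*

Let $\psi$ be such a sentence, with $\varphi$ in conjunctive normal form. A theory $\Theta_\psi$ will be written using $r$ and the six predicates $lt_1,lt_2,lt_3,eq,next,rel$.

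Each underscore below is a new variable. The first $m$ arguments of every atom are also new variables and are omitted, except that the first argument of $r$ is shown. The unit clause $eq(X,X,X)$ is not admissible, so reflexivity is obtained indirectly from (T1) to (T5).

$$
\begin{array}{ll}
\text{(T1)} & lt_2(\_,X,Y)\leftarrow lt_1(X,Y,\_)\\
\text{(T2)} & lt_3(Y,\_,X)\leftarrow lt_2(\_,X,Y)\\
\text{(T3)} & lt_1(X,Y,\_)\leftarrow lt_3(Y,\_,X)\\
\text{(T4)} & \leftarrow lt_1(X,Y,Z),\ lt_2(X,Y,Z),\ lt_3(X,Y,Z)\\
\text{(T5)} & lt_1(X,Y,Z)\vee lt_2(X,Y,Z)\vee lt_3(X,Y,Z)\vee eq(X,Y,Z)\\
\text{(T6)} & r(f(Y,\_,\dots,\_);X,\_,Z)\leftarrow eq(X,Y,Z)\\
\text{(T7)} & next(X,Y,Z)\leftarrow r(Y;X,\_,Z)
\end{array}
$$

Take three copies $v^1,v^2,v^3$ of every variable $v$ of $\psi$. For each clause $F$ of $\varphi$, obtain $F'$ by replacing each atom $q(u,v)$ by $rel(u^1,v^2,v^3)$, and add

$$\text{(T8)}\qquad F'\ \vee\ \neg next(x^1,y^2,x^3)\ \vee\ \bigvee_v\neg eq(v^1,v^2,v^3),$$

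where $v$ ranges over all variables of $\psi$.

**Lemma 11 (Properties of $\Theta_\psi$)**

*(a) Every clause of $\Theta_\psi$ is admissible.*

*(b) If $\Theta_\psi$ is satisfiable then so is $\psi$.*

*(c) If $\psi$ is satisfiable then $\Theta_\psi$ has a tame model.*

**Proof.** (a) In (T4), (T5) and (T8), each displayed variable is confined to one of the last three places. Send it to $b_7$, $b_8$ or $b_9$ accordingly. Send the omitted arguments to $\bar t$ in positive literals and to $\bar s$ in negative literals. This shows that the erasures subsume $D^0$.

For the other clauses, the head of $D^0$ is derived from its body. Write $*$ for a place which can be filled by any term. Repeated use of the erasures of (T1), (T2) and (T3) transforms the last three arguments as follows, with arbitrary terms in the first $m$ places:

$$
\begin{aligned}
&(u,v,w)\to(*,u,v)\to(*,*,u)\to(*,*,*),\\
&(u,v,w)\to(w,*,v)\to(v,*,*)\to(*,*,*),\\
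&(u,v,w)\to(w,u,*)\to(*,w,*)\to(*,*,*).
\end{aligned}
$$

So each of them derives every $r$-atom.

Let $w$ be the first argument of $t_1$. One use of the erasure of (T6) gives an atom ending in $(b_7,w,b_9)$. A second gives $r(\bar t;b_7,b_8,b_9)$.

One use of the erasure of (T7) gives an atom with first argument $b_8$ which ends in $(b_7,s_1,b_9)$. A second gives $r(\bar t;b_7,b_8,b_9)$.

(b) Take a model of $\Theta_\psi$, and fill all omitted arguments with a fixed element $c$. Let $a$ be any element. By (T1) to (T3), the three atoms $lt_i(a,a,a)$ have the same truth value. By (T4) they are false, and so (T5) gives $eq(a,a,a)$.

Put $a^+=f(a,c,\dots,c)$. Then (T6) and (T7) give $next(a,a^+,a)$. Define $q(u,v)$ to mean $rel(u,v,v)$. Instantiating (T8) with the three copies of each variable equal shows that $\varphi(a,a^+,\bar z)$ holds for all $a$ and $\bar z$.

(c) Let $M$ be a model of $\psi$, with Skolem function $e$ for $y$. Define $h:H\to M$ by $h(f(u,\dots))=e(h(u))$, sending all terms not headed by $f$ to one fixed element. Choose a linear order on $H$ and put

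$$
\begin{aligned}
&lt_1(u,v,w)\iff u<v,\qquad lt_2(u,v,w)\iff v<w,\qquad lt_3(u,v,w)\iff w<u,\\
&eq(u,v,w)\iff u=v=w,\\
&next(u,v,w)\iff u\ne w \text{ or } v \text{ has the form } f(u,\dots),\\
&rel(u,v,w)\iff M\models q(h(u),h(v)).
\end{aligned}
$$

When $u=w$, let $r(\bar v;u,u',w)$ hold exactly if $v_1$ has the form $f(u,\dots)$. When $u\ne w$, choose its values so that the second condition of tameness holds. This is possible because $b_7\ne b_9$ and $D$ is not a tautology.

The interpretation is tame. Clauses (T1) to (T5) hold because the order is linear. Clauses (T6) and (T7) hold by the definitions of $r$ and $next$.

Finally, consider an instance of (T8) whose $eq$ and $next$ atoms are true. The copies of each variable agree, and the value of $y$ has the form $f(x,\dots)$. Hence $h(y)=e(h(x))$. So $F$ holds in $M$ at the images under $h$, and $F'$ is true. $\Box$

**Theorem 12 (Framed clauses cannot be inverted)** *For every framed clause $D$, the set $Imp(D)$ is $\Sigma_1$-complete.*

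**Proof.** The set is recursively enumerable. Given $\psi$ as in Theorem 10, apply Algorithm 1 to $\Theta_\psi$ to obtain $C$. By Lemmas 9 and 11, $C\models D$ if and only if $\psi$ is unsatisfiable. $\Box$

The classification can now be stated.

**Theorem 13 (Dichotomy)** *Let $D$ be a non-tautological clause with nine parameters. The following are equivalent.*

1. *$D$ is shallow.*
2. *There is a clause $D^*$ whose subsumers are exactly the implicants of $D$.*
3. *$Imp(D)$ is decidable.*
4. *There is a total computable function $n(C)$ such that, whenever $C\models D$, a clause subsuming $D$ can be derived from $C$ in at most $n(C)$ resolution steps.*

*If these conditions fail then $Imp(D)$ is $\Sigma_1$-complete.*

**Proof.** Condition 1 implies 2 by Theorem 5. Condition 2 implies 3 because subsumption is decidable.

Given 3, compute $n(C)$ by first deciding whether $C\models D$. If so, search for a derivation, which exists by the subsumption theorem, and return its length. Otherwise return $0$. Conversely, 4 reduces membership in $Imp(D)$ to a finite search.

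If $D$ is not shallow, some ambivalent $p$ has a compound argument. This argument is not one of the nine parameters. So $D$ is framed, the frame being $p$ applied to distinct variables. By Theorem 12, $Imp(D)$ is $\Sigma_1$-complete and 3 fails. $\Box$

## 7 Definite implicants

Algorithm 1 returns clauses with many positive literals. In this section a separate construction produces definite clauses. For a word $w$ and a term $s$, let $w\cdot s$ be the list with elements $w$ and tail $s$.

Let $A(U,V,Z_1,\dots,Z_k)$ be a frame. Let $\bar b$ be a $k$-tuple in which one term, written $0$, occurs at least five times, and a different term, written $1$, occurs at least once. Let $w$ be a non-empty word over $\{0,1\}$ and let $s,t$ be any terms. The clause to be inverted is

$$D\;=\;A(w\cdot s,\ w\cdot t,\ \bar b)\leftarrow A(s,t,\bar b). \tag{3}$$

Choose three places of $\bar b$ holding $0,0,1$, called the *table*. Choose three more holding $0,0,0$, called the *label*. An instance of the frame with table $\tau$, label $\lambda$ and first arguments $u,v$ is written $\langle\tau\mid\lambda\rangle(u,v)$. Thus the body of $D$ is $\langle001\mid000\rangle(s,t)$.

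### 7.1 Word programs

**Definition 14 (Word programs)** *A word program uses at most eight binary predicates on binary words, including $init$ and $all$. Its variables are divided into left and right variables. Its finitely many rules have the form*

$$g(aX,bY)\leftarrow g'(X,Y),\ B$$

*where $a,b$ are bits, $B$ is a possibly empty conjunction of atoms, and every body atom has a left variable as its first argument and a right variable as its second. The predicate $g'$ is the guard of the rule. The rule $all(0X,0Y)\leftarrow init(X,Y)$ must be present. Derivations start from $init(\varepsilon,\varepsilon)$, where $\varepsilon$ is the empty word.*

Give the predicates distinct three-bit codes, with $000$ for $init$ and $100$ for $all$. Rename the rules $R_1,\dots,R_N$ so that they share $X$ and $Y$ but no other variables.

Let $one(P,Q,R)$ be the frame with table $PQR$ and new variables everywhere else. If the tables which occur are $001$, $010$ and $100$, this atom says that exactly one of three bits is $1$. Then $one(O,O,\_)$ forces $O=0$. The equation $P+Q=R$ on bits is expressed by

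$$one(P,Q,W),\ one(R,O,W)$$

with $W$ new. Longer sums are expressed by partial sums starting from $O$.

**Algorithm 2 (Merging a word program)** *Return the definite clause $C$ with head*

$$\langle T_2T_3T_1\mid H_1H_2H_3\rangle([S|X],[S'|Y])$$

*and the following body. All unspecified places in the body hold new variables.*

1. *One atom with table $T_1T_2T_3$. The head copies its remaining $k-6$ places from this atom.*
2. *For each occurrence of a body atom $g(X',Y')$ in each rule, an atom with first arguments $X',Y'$ and three label variables of its own.*
3. *A circuit of $one$-atoms, defined as follows. Let setting $i$ be the assignment which gives*
   - *to $H_1H_2H_3$ and $S,S'$ the code and the two bits of the head of $R_i$;*
   - *to the labels of atoms from $R_i$ the codes of their predicates;*
   - *to the labels of atoms from other rules the code of the guard of $R_i$.*

   *The circuit contains $one(O,O,\_)$ and requires new variables $E_1,\dots,E_N$ to be bits whose sum is a bit. Each variable of the settings other than $H_1$ is made equal to the sum of those $E_i$ for which setting $i$ gives it the value $1$. Finally the circuit contains $one(P,O,H_1)$, where $P$ is the sum of those $E_i$ for which setting $i$ has $H_1=0$.*

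Over the three tables the circuit has exactly $N+1$ solutions. The solution with $E_i=1$ yields setting $i$. In the *idle* solution all the $E_i$ are $0$, all labels in step 2 are $000$, $S=S'=0$, and the head label is $100$. The idle solution uses only the table $001$.

**Lemma 15 (Correctness of Algorithm 2)** *$C$ implies clause (3) if and only if the word program derives $init(w,w)$.*

**Proof.** Since $C$ is definite, $C\models D$ exactly when forward chaining with $C$ derives the head of the ground clause $D$ from its body.

First, every fact obtained has the form $\langle\tau\mid code(g)\rangle(u\cdot s,v\cdot t)$, where $\tau$ is a rotation of $001$, the program derives $g(u,v)$, and the remaining places are as in $D$. This holds for the initial fact. If it holds for the premises of an application of $C$, then the circuit is in one of its $N+1$ solutions. Setting $i$ makes the application an instance of $R_i$. The idle solution makes it an instance of $all(0X,0Y)\leftarrow init(X,Y)$. This proves one direction.

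For the converse, take the idle solution and match all atoms of steps 2 and 3 to the initial fact. The atom of step 1 may be matched to any fact already obtained, and the head rotates its table. After two applications all three tables occur, so every setting can be used.

Any application of $R_i$ can now be copied using setting $i$. The left variables of the other rules are given the value of $X$, and their right variables the value of $Y$. Their atoms then all match the fact used for the guard of $R_i$. The conclusion can be given any of the three tables by a suitable choice in step 1. In particular, a derivation of $init(w,w)$ yields the head of $D$. $\Box$

### 7.2 Simulating a counter machine

**Theorem 16 (Definite implicants)** *For every clause $D$ of the form (3), with $\bar b$ and $w$ as specified there, the set of definite clauses which imply $D$ is $\Sigma_1$-complete.*

**Proof.** The set is recursively enumerable. It is $\Sigma_1$-complete whether a two-counter machine halts when started with both counters zero [11]. By Lemma 15 it suffices to construct a word program which derives $init(w,w)$ exactly when a given machine halts.

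Begin with the following rules, for all bits $a,b$:

$$
\begin{array}{ll}
all(aX,bY)\leftarrow g(X,Y) & g\in\{init,all\}\\
eq(aX,aY)\leftarrow g(X,Y) & g\in\{init,eq\}\\
wrap(1X,0Y)\leftarrow g(X,Y) & g\in\{init,wrap\}\\
succ(0X,1Y)\leftarrow g(X,Y) & g\in\{init,wrap\}\\
succ(aX,aY)\leftarrow succ(X,Y).
\end{array}
$$

Read words as binary numerals, most significant bit first. On words of each length $n\ge1$ these rules define the full relation, equality, the single pair $(1^n,0^n)$ and the successor relation.

Let the machine have states $0,\dots,c-1$, with initial state $0$ and halting state $h$. State $i$ with counters $x,y$ is represented by $conf(cx+i,y)$. Consider the Horn program $\Gamma$ over the natural numbers which contains

$$mult(0,0),\qquad mult(z+c,0)\leftarrow mult(z,0),\qquad conf(0,0),$$

and, for each transition from state $i$ to state $j$, the rule

$$conf(x'+j,\,y')\leftarrow mult(z,0),\ conf(x+i,\,y)$$

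with the following values.

| Transition | $(x,x')$ | $(y,y')$ |
|---|---|---|
| increment first counter | $(z,z+c)$ | $(u,u)$ |
| decrement first counter | $(z+c,z)$ | $(u,u)$ |
| first counter is zero | $(0,0)$ | $(u,u)$ |
| increment second counter | $(z,z)$ | $(u,u+1)$ |
| decrement second counter | $(z,z)$ | $(u+1,u)$ |
| second counter is zero | $(z,z)$ | $(0,0)$ |

The machine halts if and only if the query $mult(z,0),\,conf(z+h,u)$ holds in the least model of $\Gamma$. Rewrite the numerals and sums as chains of $succ$ and $zero$ atoms, so that all arguments are variables.

Now translate $\Gamma$ into word rules. Each variable $v$ is given a left copy $v^L$ and a right copy $v^R$, joined by a body atom $eq(v^L,v^R)$. A binary body atom $g(u,v)$ becomes $g(u^L,v^R)$, and $zero(v)$ becomes $wrap(\_,v^R)$. A head $g(u,v)$ becomes $g(0u^L,0v^R)$, and $all(u^L,v^R)$ is added as the guard atom. Finally add

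$$
\begin{array}{ll}
g(0X,0Y)\leftarrow g(X,Y) & g\in\{mult,conf\},\\
init(aX,aY)\leftarrow init(X,Y),\ B & a\in\{0,1\},
\end{array}
$$

where $B$ is the translated query, in variables other than $X$ and $Y$. The result is a word program with seven predicates.

Until a rule with head $init$ has fired, the only $init$ fact is the initial one. Up to that point the $eq$, $wrap$ and $succ$ facts have their intended meanings. By induction, every derived $mult$ or $conf$ fact then holds in $\Gamma$ of the corresponding numbers. Since $w$ is non-empty, $init(w,w)$ can therefore be derived only if the machine halts.

Conversely, a leading zero does not change the value of a numeral. Induction on derivations in $\Gamma$ shows that each of its facts is derived by the word program at all sufficiently large word lengths. If the machine halts then $B$ is satisfied, and $|w|$ applications of the last rules give $init(w,w)$. $\Box$

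**Corollary 17 (Examples of append)** *Let $L$ be a non-empty list of bits, let $W$ be a list of at least nine bits which are not all equal, and let $LW$ be their concatenation. The set of definite clauses $C$ such that*

$$append([\,],W,W)\wedge C\ \models\ append(L,W,LW)$$

*is $\Sigma_1$-complete. So is the set of definite clauses implying clause (2).*

**Proof.** In both cases one bit occurs in $W$ at least five times and the other at least once. Apply Theorem 16 with the frame $append(U,[Z_1,\dots,Z_k],V)$, with $s=[\,]$ and $t=W$. $\Box$

## 8 Conclusion

For non-tautological clauses with nine parameters the problem of inverting implication has only two outcomes. Either implication reduces to subsumption of one computable clause, or the implicants of the single example already encode first-order validity. Which outcome holds can be read from the syntax of the example.

This explains the difficulty left open in [12]. For clause (1), no computable function of the hypothesis bounds the number of self-resolutions required. For clause (2), no computable function of a definite hypothesis bounds the exponent $n$ at which one of its powers subsumes the example. Corollary 17 shows the same obstruction in learning with background knowledge, when that knowledge is one ground fact and there is one ground example.

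Two questions are not settled here. First, the number nine is not claimed to be least. It cannot be replaced by zero. By Lemma 2 the implicants of Plotkin's original clause lie in monadic logic with a unary function symbol, which is decidable [2]. Secondly, Theorem 13 classifies examples with respect to arbitrary implicants. For definite implicants Theorem 16 gives a family of undecidable cases, but not a full classification.

## Appendix

## A Definitions from logic

A term is *compound* if it has the form $f(t_1,\dots,t_n)$ with $n\ge1$. Lists are written in Prolog notation. A *clause* is a finite set of literals, read as their universally quantified disjunction. There is no built-in equality. A clause is *definite* if exactly one literal is positive. It is a *tautology* if it contains an atom together with its negation.

$C\models D$ means that $D$ holds in all models of $C$. The clause $C$ *subsumes* $D$ if $C\theta\subseteq D$ for some substitution $\theta$. Every non-empty finite set of clauses has a computable *least general generalisation*, whose subsumers are exactly the common subsumers of the set [15].

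The *subsumption theorem* states that, for non-tautological $D$, $C\models D$ if and only if some clause derivable from $C$ by resolution subsumes $D$; see [14, Theorem 2]. Resolution here includes factoring, and both parents may be derived clauses. The restriction to input derivations used in [12] is not complete for arbitrary clauses (see [7, Section 3.1]).

A set is *$\Sigma_1$-complete* if it is recursively enumerable and every recursively enumerable set is many-one reducible to it. Such a set is undecidable.
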